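# Instance-Optimal Regret of Linear Bandits under Gap-Adjusted Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Yin and Wang showed that LinUCB keeps its $\tilde O(\sqrt T)$ regret when the model error at each action is at most a small multiple $\rho$ of that action's gap. We ask on which instances a policy with this worst-case guarantee can do better. For any compact action set and any realizable instance with polynomial growth at the optimum, we give a geometric formula for the best regret exponent, valid for all but countably many $\rho$. One algorithm attains it on all these instances at once. The formula shows that robustness can be expensive even when it is free in the minimax sense. On an instance where $T^{0.01}$ regret is possible under realizability, tolerating any $\rho\ge T^{-o(1)}$ raises the exponent to $1/2$. On a planar convex body bounded by entropy curves, the optimal exponent is exactly $\rho/2$. The same geometry governs the coefficient of $\log T$ on finite action sets.

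## 1 Introduction

In a linear bandit, features let a learner judge an action without trying it. This makes the model useful when there are many treatments, advertisements or designs to choose from. It is also how a wrong model does harm.

Formally, a learner plays $x_1,\dots,x_T\in\mathcal X$ and observes noisy values of an unknown function $f_0$ with maximum $f^*$. Its expected regret is
$$R_T(f_0)=\mathbb E\sum_{t=1}^T\big(f^*-f_0(x_t)\big).$$

C. Liu et al. (2023) introduced *$\rho$-gap-adjusted misspecification* ($\rho$-GAM), under which a linear model may err at $x$ by $\rho(f^*-f_0(x))$. They proved that LinUCB has $\tilde O(\sqrt T)$ regret for $\rho=O(1/(d\sqrt{\log T}))$. Later algorithms tolerate $\rho=O(1/\sqrt d)$. In the worst case, then, a little GAM costs nothing.

However, many realizable instances allow regret far below $\sqrt T$, because the learner can study clearly bad actions and extrapolate to nearly optimal ones. Can the $\sqrt T$ bound be improved in this way without losing robustness? Our answer rests on one observation:

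> An action with gap $\gamma$ carries a bias of up to $\rho\gamma$, however often it is played. A robust learner can dismiss another action by extrapolation only if the accumulated bias is smaller than that action's gap.

**Contributions.** Call a policy *$\rho$-robust* if its worst-case regret under $\rho$-GAM is at most $T^{1/2+o(1)}$.

- We define a geometric *witness exponent* $\alpha_\rho\in[0,1]$. On realizable instances with polynomial growth, the best regret exponent of a $\rho$-robust policy is $\alpha_\rho/2$ wherever $\alpha$ is continuous (Theorem 6).
- If the optimum is polynomially blunter than a corner, the exponent $1/2$ cannot be improved on that instance. This holds even at the vanishing $\rho$ of C. Liu et al. (2023), and even for policies designed for the instance (Theorem 8).
- On finite action sets, a *witness gap* replaces the minimum gap in both the upper and the lower bound on logarithmic regret (Theorem 10).

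The table lists the infimum of the achievable exponents on three realizable instances.

| Action set and reward | $\rho=0$ | $0<\rho<1$ |
|---|---|---|
| Optimum at a sharp corner | $0$ | $0$ |
| $\lvert s\rvert\le y\log^k(1/y)$, reward $-y$ | $0$ | $\rho^{1/k}/2$ |
| $\ell_p$ ball with $1<p<2$, reward $x_1/4$ | at most $1-1/p$ | $1/2$ |

**Technical novelty.** Our lower bounds tilt the reward on nearly optimal actions only. GAM hides the tilt from all other actions, which are the ones a fast realizable learner relies on. Convex duality identifies the scale below which the tilt must become visible. Our algorithm estimates gaps to *relative* accuracy, one scale at a time, and stops at that scale.

## 2 Related Work

For GAM, the best known tolerance with $\tilde O(d\sqrt T)$ regret is $\rho=O(1/\sqrt d)$, due to H. Liu et al. (2024) and C. Liu et al. (2025). The former show that this level is essentially the limit for regret polynomial in $d$. The latter also prove logarithmic regret in terms of the minimum gap. The lower bound of H. Liu et al. is a high-dimensional, worst-case statement. Ours apply to individual instances, already in the plane, and for arbitrarily small $\rho$.

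Instance-optimal regret in structured bandits goes back to Graves and Lai (1997); see also Combes et al. (2017). For finitely many actions, this theory expresses the best coefficient of $\log T$ as the value of an optimization problem. Lattimore and Szepesvári (2017) showed that optimal linear bandit algorithms may have to play bad but informative actions, which optimism avoids. We use the change-of-measure method of these papers, and Remark 11 adapts the example of the last one.

Trade-offs between exploiting linearity and surviving its failure are known for other error models. Ghosh et al. (2017) prove one for large sparse deviations. Réda et al. (2021), the closest work in spirit, give instance-dependent bounds for identification with finitely many arms under uniform misspecification. Zhang et al. (2023) relate uniform misspecification to the minimum gap. We know of no earlier determination of instance-optimal exponents under GAM.

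Our algorithm works in phases, like that of Lattimore et al. (2020). The duality between extrapolation bias and weighted $\ell_1$ representations is classical in optimal recovery (Micchelli and Rivlin, 1977).

## 3 Preliminaries

### 3.1 Notations

The action set $\mathcal X\subset\mathbb R^d$ is compact and, without loss of generality, affinely spans $\mathbb R^d$. The norm $\|\cdot\|$ is Euclidean, and $\operatorname{absconv}A$ is the convex hull of $A\cup(-A)\cup\{0\}$. Let $\mathcal G$ be the set of affine functions whose minimum over $\mathcal X$ is zero.

Positive constants $c,C$ may depend on the instance and on fixed parameters, but not on $T$ or on the scales $\gamma,\epsilon$. A constant $C_{d,\rho}$ depends only on $d$ and $\rho$.

### 3.2 Problem Setup

The learner observes $f_0(x_t)$ plus independent $N(0,1)$ noise. The function $f_0$ is Borel and attains its maximum. Its gap function is $r=f^*-f_0$.

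**Definition 1** (GAM; C. Liu et al., 2023). The function $f_0$ has *level* $\rho\in[0,1)$ if some $g\in\mathcal G$ satisfies $|g-r|\le\rho r$ on $\mathcal X$. Let $\mathcal M_\rho$ be the set of such functions with $|f_0|\le1$.

This is the original definition for the approximant $f^*-g$, with an intercept among the features. Level $0$ means realizable. On $\mathcal M_\rho$ we have $r\le2$ and $g\le4$.

**Definition 2** (Robust policy). A policy, which may know $T$, is *$\rho$-robust* if $\sup_{f_0\in\mathcal M_\rho}R_T(f_0)\le T^{1/2+o(1)}$. The same definition applies to a sequence $\rho_T$. The policy's *exponent* at $f_0$ is
$$\operatorname{ex}(f_0)=\limsup_{T\to\infty}\frac{\log(1+R_T(f_0))}{\log T}.$$

The theorem of C. Liu et al. (2023) is a guarantee of this form, with $\rho_T\asymp1/(d\sqrt{\log T})$.

Now let $g\in\mathcal G$ have a unique zero $x_*$ in $\mathcal X$. **In the analysis we translate so that $x_*=0$**, which makes $g$ linear. By compactness, $g(x)\to0$ if and only if $x\to0$ in $\mathcal X$.

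**Definition 3** (Witness gap). Let $0<\tau<1$ and $x\in\mathcal X\setminus\{0\}$. Actions $z_1,\dots,z_n$ are *$\tau$-witnesses* for $x$ if there are real numbers $c_i$ with
$$x=\sum_ic_iz_i,\qquad \tau\sum_i|c_i|\,g(z_i)\le g(x).$$
The *witness gap* $\Gamma_\tau(x)$ is the supremum of $\min_ig(z_i)$ over such families. The *witness exponent* is
$$\alpha_\tau=\limsup_{x\to0}\frac{\log\Gamma_\tau(x)}{\log g(x)},$$
with $\alpha_\tau=0$ if $0$ is isolated in $\mathcal X$.

Every action witnesses itself, so $\Gamma_\tau(x)\ge g(x)$ and $\alpha_\tau\in[0,1]$. Also, $\alpha_\tau$ is nondecreasing in $\tau$. An equivalent formula is
$$\Gamma_\tau(x)=\sup\{\gamma>0:\tau x/g(x)\in P_\gamma\},\qquad P_\gamma=\operatorname{absconv}\{z/g(z):z\in\mathcal X,\ g(z)\ge\gamma\}.\tag{1}$$

Call $g$ *sharp* if $\|x\|/g(x)$ is bounded on $\mathcal X\setminus\{0\}$. Call it *blunt* if $\|x\|/g(x)^{1-\nu}$ is unbounded for some $\nu\in(0,1)$.

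**Proposition 4.** Let $0<\tau<1$.

1. If $\alpha_\tau<1$, then $g$ is not blunt, and $\alpha_{\tau^n}\le\alpha_\tau^n$ for all $n\ge1$.
2. If $k:=\limsup_{x\to0}\frac{\log(\|x\|/g(x))}{\log\log(1/g(x))}\in(0,\infty]$, then $\alpha_\tau\ge\tau^{1/k}$. For finite $k$, equality holds for $g(s,y)=y$ on
$$\mathcal X_k=\{(s,y):0\le y\le1/4,\ |s|\le y\log^k(1/y)\}.$$
3. If $g$ is sharp, then $\alpha_\tau=0$.
4. If $\mathcal X$ is semialgebraic, then $g$ is sharp or blunt, and (2) below holds.

The proof is in Appendix A.

### 3.3 Assumptions

Robustness is always required over all of $\mathcal M_\rho$. The following assumption concerns only the instance at which we measure regret.

**Assumption 5** (Regular instance of level $\rho_0$). We have $|f_0|\le1/4$, and $|g-r|\le\rho_0r$ for some $g\in\mathcal G$ with a zero $x_*$. Moreover, for some $c>0$ and $p>1$,
$$g(x)\ge c\|x-x_*\|^p\quad\text{for all }x\in\mathcal X.\tag{2}$$

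Condition (2) excludes ties and infinitely flat optima. For $\rho_0<\rho$, put
$$\rho_-=\frac{\rho-\rho_0}{1+\rho_0},\qquad\rho_+=\frac{\rho+\rho_0}{1+\rho\rho_0}.$$
Both lie in $(0,1)$, and both equal $\rho$ on realizable instances.

### 3.4 Algorithm

**Algorithm 1.** The inputs are $\mathcal X$, $T\ge2$, $\rho$, and an accuracy $\xi\in(0,1/K]$, where $K=8/(1-\rho)$. Set $\zeta=\xi/(5K^4)$, $\hat g=0$ and $\gamma=4$. While $\gamma>T^{-1/2}$, run the following *phase of scale $\gamma$*.

1. Let $q=\hat g+\gamma$. Let $S\subset\mathcal X$ be the net of Lemma 20 for $q$ and $\zeta$.
2. Play each $s\in S$ exactly $\lceil8\log(2T^2)/(\zeta q(s))^2\rceil$ times. Let $\hat f(s)$ be the sample mean, rounded to the nearest multiple of $\zeta q(s)$.
3. Put $\hat M=\max_S(\hat f-\zeta q)$ and $\hat r=\max\{\hat M-\hat f,0\}$. For $\tau\in\{0,\rho\}$, define
$$V_\tau=\{g'\in\mathcal G:\ |g'-\hat r|\le\tau\hat r+2K^3\zeta q\text{ on }S\}.$$
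4. If some action $x$ passes the stopping test, play it in all remaining rounds.
5. Otherwise, choose a new $\hat g\in V_\rho$ and halve $\gamma$.

If the loop ends, play a zero of $\hat g$ in all remaining rounds. If $V_\rho$ is ever empty, play arbitrarily. The run is cut off after $T$ rounds. Rounding makes the set of histories countable, so all choices are measurable.

We consider two stopping tests.

- **Test A:** $g'(x)\le T^{-1/2}$ for all $g'\in V_\rho$, and $g'(x)\le1/T$ for all $g'\in V_0$.
- **Test B:** $g'(x)\le1/(\gamma T)$ for all $g'\in V_\rho$.

## 4 Main Results

**Theorem 6** (Instance-optimal exponent). Let $0\le\rho_0<\rho<1$, and let $f_0$ satisfy Assumption 5.

(a) Every $\rho$-robust policy has $\operatorname{ex}(f_0)\ge\alpha_\tau/2$ for all $\tau\in(0,\rho_-)$.

(b) Algorithm 1 with Test A and $\xi=1/(K+\log T)$ is $\rho$-robust. If $\rho_0=0$, it has $\operatorname{ex}(f_0)\le\alpha_\sigma/2$ for all $\sigma\in(\rho,1)$.

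(c) With Test B and the same $\xi$, it is $\rho$-robust and has $\operatorname{ex}(f_0)\le\alpha_\sigma/(1+\alpha_\sigma)$ for all $\sigma\in(\rho_+,1)$.

In particular, on a realizable instance the optimal exponent is exactly $\alpha_\rho/2$ at every continuity point $\rho$ of the monotone function $\alpha$.

**Remark 7.** On $\mathcal X_k$ with reward $-y$, the optimal exponent is $\rho^{1/k}/2$ for every $\rho\in(0,1)$. For the convex body $\mathcal X_1$ it is $\rho/2$. Overestimating $\rho$ therefore has a polynomial price, and a policy that is robust for all $\rho<1$ has exponent $1/2$ there. Lemma 15 shows more: a policy with exponent $0$ on this instance has no worst-case guarantee $T^b$ with $b<1$, for any $\rho>0$.

*Proof of Theorem 6.* Part (a) is Lemma 14 if $g$ is blunt, and Lemma 15 with $b=1/2$ otherwise.

For (b) and (c), work on the event of Lemma 17. Its complement contributes at most $2$ to the regret. The phases down to scale $\gamma$ cost $\operatorname{polylog}(T)/\gamma$.

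For any instance in $\mathcal M_\rho$ we have $g\in V_\rho$, so an action passing either test has $g(x)\le T^{-1/2}$. If the loop ends, the final action has $g(x)\le KT^{-1/2}$ by (4). Since $r\le g/(1-\rho)$, both versions are $\rho$-robust. This also settles the case $\alpha_\sigma=1$. Otherwise, fix $a\in(\alpha_\sigma,1)$.

For (b), Proposition 4(1) gives $\sigma_0\in(0,1)$ with $\alpha_{\sigma_0}<a/2$. For large $T$ we have $3\xi\le\min\{\sigma-\rho,\sigma_0\}$. At small scales, Lemma 18 then gives $g'(x_*)\le\gamma^{1/a}$ on $V_\rho$ and $g'(x_*)\le\gamma^{2/a}$ on $V_0$. So the algorithm stops no later than the first phase with $\gamma\le T^{-a/2}$. Since $g\in V_0$, the remaining rounds cost at most $1$. Hence $\operatorname{ex}(f_0)\le a/2$.

For (c), Lemma 18 likewise shows that $x_*$ passes Test B once $\gamma\le T^{-a/(1+a)}$. After stopping at scale $\gamma$, the remaining rounds cost at most $1/((1-\rho)\gamma)$. Hence $\operatorname{ex}(f_0)\le a/(1+a)$. In both cases, let $a\downarrow\alpha_\sigma$. ∎

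The next theorem shows that the cost does not disappear as $\rho\to0$.

**Theorem 8** (Blunt optima). Let $f_0$ satisfy Assumption 5.

(a) Suppose $g$ is blunt and $\rho_0+T^{-o(1)}\le\rho_T<1$. Then every $\rho_T$-robust policy has $\operatorname{ex}(f_0)=1/2$.

(b) Suppose $\rho_0=0$ and (2) holds with $p<2$. Then some $0$-robust policy has $R_T(f_0)=O(T^{1-1/p})$.

**Remark 9.** Both parts apply to $f_0(x)=x_1/4$ on the unit $\ell_p$ ball, with $d\ge2$ and $1<p<2$. Indeed, in the original coordinates, $\|x-e_1\|^p\le\|x-e_1\|_p^p\le16g(x)$. The boundary point $((1-t^p)^{1/p},t,0,\dots,0)$ has gap at most $t^p/4$ and distance at least $t$ from $e_1$. Taking $p=1.01$ gives the example in the abstract.

By Proposition 4 and Theorem 6(c), semialgebraic action sets obey a dichotomy. At any instance with $|f_0|\le1/4$, level $\rho_0<\rho$ and a unique optimum, the optimal exponent is $0$ if the optimum is sharp and $1/2$ otherwise.

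*Proof of Theorem 8.* Part (a) follows from Lemma 14 and $f_0\in\mathcal M_{\rho_T}$.

For (b), let $w$ be the slope of $f_0$. Play $d+1$ affinely independent actions $n=\lceil T^{1-1/p}\rceil$ times each, and interpolate the sample means. On any realizable instance, the resulting slope $\hat w$ is within $\delta=C\sqrt{\log T/n}$ of the true slope with probability at least $1-1/T$. If $\|\hat w-w\|\le\delta$, commit to $x_*$. Otherwise, run the policy of Theorem 6(b) with $\rho=1/2$.

The regret at $f_0$ is $O(n)$. On any other realizable instance, an accurate estimate leads to commitment only if the true slope is within $2\delta$ of $w$. The gap of $x_*$ is then at most
$$\max_{t\ge0}(2\delta t-ct^p)=O(\delta^{p/(p-1)})=\tilde O(T^{-1/2}).$$
Since $n=O(\sqrt T)$, the policy is $0$-robust. ∎

**Theorem 10** (Finite action sets). Let $\mathcal X$ be finite, and let $f_0$ satisfy Assumption 5 with $\rho_0<\rho<1$. Put $\Gamma^{\min}_\tau=\min_{x\ne x_*}\Gamma_\tau(x)$. Every $\rho$-robust policy has
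$$\liminf_{T\to\infty}\frac{R_T(f_0)}{\log T}\ge\frac{(1-\rho_0)^2}{(1+\rho_0)\,\Gamma^{\min}_{\rho_-}}.$$
For $\sigma\in(\rho_+,1)$, Algorithm 1 with Test A and any constant $\xi\le\min\{1/K,(\sigma-\rho_+)/3\}$ is $\rho$-robust and has
$$\limsup_{T\to\infty}\frac{R_T(f_0)}{\log T}\le\frac{C_{d,\rho}\,\xi^{-(d+3)}}{\Gamma^{\min}_\sigma}.$$

**Remark 11.** The witness gap can be arbitrarily larger than the minimum gap. Take reward $-y$ on the four actions $(0,0)$, $(\pm\frac14,\frac14)$ and $(A\epsilon,\epsilon)$, where $A>1$ and $0<\epsilon<1/4$. Then $\Gamma_\tau^{\min}$ equals $1/4$ for $\tau\le1/A$ and $\epsilon$ for $\tau>1/A$. The best coefficient of $\log T$ is thus bounded independently of $\epsilon$ when $\rho<1/A$, and is at least $1/\epsilon$ when $\rho>1/A$.

*Proof of Theorem 10.* The lower bound is Lemma 16. Robustness follows as in Theorem 6.

By Lemma 18, once $\gamma<\Gamma^{\min}_\sigma$, every member of $V_\rho\supset V_0$ vanishes at $x_*$. So for large $T$ the algorithm stops at a scale of at least $\Gamma_\sigma^{\min}/2$. The chosen action has $g(x)\le T^{-1/2}$, so it is $x_*$ for large $T$. Lemma 17 bounds the cost of the phases. ∎

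### 4.1 Regret Analysis

This subsection proves the lower bounds. Throughout, $f_0$ satisfies Assumption 5. All our alternative instances have the following form.

**Lemma 12** (Hidden tilt). Let $h$ be linear, with $|h|\le\rho_-g$ on $\{g\ge\gamma\}$ and $\Delta:=\max_{\mathcal X}(h-g)>0$. Define
$$f_1=f_0+h\,\frac{r+\Delta}{g+\Delta}\,\mathbf 1\{g<\gamma\}.$$
Then $f_1$ has level $\rho$ and maximum $f^*+\Delta$, and
$$|f_1-f_0|\le\frac{|h|}{1-\rho_0}\mathbf 1\{g<\gamma\}.\tag{3}$$

*Proof.* Put $g_1=g+\Delta-h\in\mathcal G$ and $r_1=f^*+\Delta-f_1$.

On $\{g<\gamma\}$ we have $r_1=g_1(r+\Delta)/(g+\Delta)\ge0$, so
$$|g_1-r_1|=\frac{g_1|g-r|}{g+\Delta}\le\rho_0r_1.$$
On $\{g\ge\gamma\}$ we have $r_1=r+\Delta$, so
$$|g_1-r_1|\le\rho_0r+\rho_-(1+\rho_0)r=\rho r\le\rho r_1.$$
Thus $0\le(1-\rho)r_1\le g_1$, and $r_1$ vanishes at a zero of $g_1$. So $r_1$ is the gap function of $f_1$. Finally, (3) follows from $g\ge(1-\rho_0)r$. ∎

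**Lemma 13** (Trade-off). Suppose the function $f_1$ of Lemma 12 satisfies $(f_1-f_0)^2\le r/\beta+1/T$ on $\mathcal X$. Then every policy has
$$R_T(f_0)\ge\beta\qquad\text{or}\qquad R_T(f_1)\ge(T\Delta-4\sqrt T)/10.$$

*Proof.* Suppose $R_T(f_0)<\beta$. Then the divergence in Lemma 21 is at most $1$. Let $E=\{\sum_tr(x_t)\le12\beta\}$. Markov's inequality gives $\mathbb P_0(E^c)\le1/12$, so $\mathbb P_1(E)\ge\frac1{2e}-\frac1{12}\ge\frac1{10}$.

On $E$, Cauchy–Schwarz gives $\sum_t|f_1-f_0|(x_t)\le\sqrt{13T}$. The claim follows from $r_1\ge\Delta-|f_1-f_0|$. ∎

**Lemma 14** (Blunt case). Under the hypotheses of Theorem 8(a), every $\rho_T$-robust policy has $\operatorname{ex}(f_0)\ge1/2$.

*Proof.* Choose $0<\nu<\min\{1/2,1/p\}$ such that $\|x\|/g(x)^{1-\nu}$ is unbounded. This is possible because decreasing $\nu$ preserves unboundedness. Let $\phi(y)=\max\{y^\nu,y^{1-\nu}\}$, and note that $\phi(yy')\le\phi(y)\phi(y')$.

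*Choice of scale.* For $t>0$, the ratio $\|x\|/\phi(g(x)/t)$ tends to zero as $x\to0$, by (2). It therefore has a maximizer $z\ne0$ in $\mathcal X$. Put $\epsilon=g(z)$. Maximality and submultiplicativity give
$$\|x\|\le\|z\|\,\phi(g(x)/\epsilon)\quad\text{for all }x\in\mathcal X.$$
Maximality also gives
$$\frac{\|z\|}{\epsilon^{1-\nu}}\ge\frac{t^{\nu-1}\|z\|}{\phi(\epsilon/t)}\ge\sup_{g(x)\ge t}\frac{\|x\|}{g(x)^{1-\nu}}.$$
The right side diverges as $t\to0$, so $\epsilon\to0$.

*The tilt.* Fix $\mu\in(0,\nu)$ and let $T=\lceil\epsilon^{-2-\mu}\rceil$. Define $\rho_-$ from $\rho=\rho_T$, and set
$$L=(2/\rho_-)^{1/\nu}=T^{o(1)},\qquad\gamma=L\epsilon,\qquad h(x)=2\epsilon\,z^\top x/\|z\|^2.$$
Then $\Delta\ge h(z)-g(z)=\epsilon$ and $|h|\le2\epsilon\phi(g/\epsilon)$. On $\{g\ge\gamma\}$ this gives $|h|\le2L^{-\nu}g=\rho_-g$, so Lemma 12 applies. On $\{g<\gamma\}$ we have $|h|\le2\epsilon L\to0$. Hence $f_1\in\mathcal M_{\rho_T}$ for small $\epsilon$.

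*Information.* Let $C_0=4/(1-\rho_0)^2$ and $y_0=(C_0T\epsilon^2)^{-1/(2\nu)}\le1$. Where $g\le y_0\epsilon$, (3) gives $(f_1-f_0)^2\le C_0\epsilon^2y_0^{2\nu}=1/T$. Elsewhere, since $g\le2r$,
$$(f_1-f_0)^2\le C_0\epsilon^2L^2\le\frac{2C_0\epsilon L^2}{y_0}\,r.$$
So Lemma 13 applies with $\beta=y_0/(2C_0\epsilon L^2)=\epsilon^{-1+\mu/(2\nu)+o(1)}$.

Since $T\Delta\ge T^{1-1/(2+\mu)}$, robustness rules out the second alternative of that lemma for small $\epsilon$. Therefore $\operatorname{ex}(f_0)\ge(1-\mu/(2\nu))/(2+\mu)$. Let $\mu\downarrow0$. ∎

**Lemma 15** (Non-blunt case). Suppose $g$ is not blunt and $\rho_0<\rho<1$. If a policy has worst-case regret at most $T^{b+o(1)}$ on $\mathcal M_\rho$, where $1/2\le b<1$, then $\operatorname{ex}(f_0)\ge(1-b)\alpha_\tau$ for all $\tau\in(0,\rho_-)$.

*Proof.* We may assume $\alpha_\tau>0$. Fix $a\in(0,\alpha_\tau)$ and $\nu\in(0,1/2)$. There are actions $x$ with $\epsilon=g(x)$ arbitrarily small and $\Gamma_\tau(x)<\gamma:=\epsilon^a$.

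Take $h$ from Lemma 19(2) and multiply it by $\rho_-/\tau$. It then satisfies the hypotheses of Lemma 12, with $\Delta\ge(\rho_-/\tau-1)\epsilon$.

For small $\epsilon$, Lemma 19(3) and non-bluntness give $|h|\le Cg^{1-\nu}$. By (3), $f_1\in\mathcal M_\rho$ for small $\epsilon$, and
$$(f_1-f_0)^2\le C\gamma^{1-2\nu}r.$$
Apply Lemma 13 with $\beta=c\,\epsilon^{-a(1-2\nu)}$ and $T=\lceil\epsilon^{-\theta}\rceil$, where $\theta=\frac1{1-b}+\nu$. We have $T\Delta\ge cT^{1-1/\theta}$ and $1-1/\theta>b$, so the second alternative fails for small $\epsilon$. Hence $\operatorname{ex}(f_0)\ge a(1-2\nu)/\theta$. Let $\nu\downarrow0$ and $a\uparrow\alpha_\tau$. ∎

**Lemma 16** (Finite case). The lower bound of Theorem 10 holds.

*Proof.* Fix $\gamma>\Gamma^{\min}_{\rho_-}$ and $\mu\in(0,1/10)$. Lemma 19(2) gives a linear $h$ with $|h|\le\rho_-g$ on $\{g\ge\gamma\}$ and $\max_{x\ne0}|h|/g>1$. After shrinking $h$ and changing its sign if necessary, we have $|h|\le(1+\mu)g$ and $\Delta>0$.

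Since $r\le1/2$ and $g\le1$, we get $\Delta\le\mu$ and $|f_1-f_0|\le(1+\mu)(r+\Delta)\le3/4$. So $f_1\in\mathcal M_\rho$.

Let $E$ be the event that $x_*$ is played at least $T/2$ times. Under $f_0$ every other action has a fixed positive gap. Under $f_1$ the action $x_*$ has gap $\Delta$. Robustness therefore gives $\mathbb P_0(E^c)+\mathbb P_1(E)\le T^{-1/2+o(1)}$. By Lemma 21 and (3),
$$\Big(\frac12-o(1)\Big)\log T\le\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac{(1+\mu)^2(1+\rho_0)\gamma}{2(1-\rho_0)^2}R_T(f_0).$$
Take the lower limit in $T$, then let $\mu\downarrow0$ and $\gamma\downarrow\Gamma^{\min}_{\rho_-}$. ∎

### 4.2 Confidence Analysis

We now show that the sets $V_\tau$ contain the true model and shrink as fast as the witness gaps allow.

**Lemma 17** (Validity and cost). Let $|f_0|\le1$, and let $g\in\mathcal G$ satisfy $|g-r|\le\rho_0r$ with $\rho_0\le\rho$. With probability at least $1-1/T$, the following hold.

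1. At the start of every phase, and when the loop ends,
$$K^{-1}(g+\gamma)\le\hat g+\gamma\le K(g+\gamma)\quad\text{on }\mathcal X.\tag{4}$$
2. In every completed phase, $g\in V_\rho$. If $\rho_0=0$, then also $g\in V_0$.
3. For $\tau\in\{0,\rho\}$, put $b_-=\frac{1-\tau}{1+\rho_0}$ and $b_+=\frac{1+\tau}{1-\rho_0}$. Every $g'\in V_\tau$ satisfies
$$b_-g-\xi(g+\gamma)\le g'\le b_+g+\xi(g+\gamma)\quad\text{on }\mathcal X.\tag{5}$$
4. The phases of scale at least $\gamma$ cost at most $C_{d,\rho}\,\xi^{-(d+3)}\log T/\gamma$ in total.

*Proof.* At most $T$ sample means are completed, each from fresh samples. By a Gaussian tail bound and a union bound, all estimates satisfy $|\hat f-f_0|\le\zeta q$ with probability at least $1-1/T$. Work on this event. Initially (4) holds because $0\le g\le4$. Assume it holds at the start of a phase.

*Gap estimates.* Lemma 20, applied to $-g$, gives $s_0\in S$ with $g(s_0)\le2\zeta Kq(s_0)$. By (4), $q(s_0)\le2\zeta K^2q(s_0)+K\gamma$, so $q(s_0)\le2K\gamma$. Since $r\le Kg/8$,
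$$0\le f^*-\hat M\le r(s_0)+2\zeta q(s_0)\le(K^3/2+4K)\zeta\gamma.$$
As $K\ge8$ and $\gamma\le q$, it follows that $|\hat r-r|\le K^3\zeta q$ on $S$. This proves item 2.

*From the net to all actions.* Every $g'\in V_\tau$ satisfies $|g'-r|\le\tau r+4K^3\zeta q$ on $S$. Hence the affine functions $g'-b_+g$ and $b_-g-g'$ are at most $4K^3\zeta q$ on $S$.

We have $4/K\le b_-\le b_+\le K/4$, $g\le Kq$ and $4K^3\zeta\le1$. So on $S$, both $g'$ and $b_\pm g$ lie in $[0,K^2q/2]$, and both affine functions have absolute value at most $K^2q/2$. By Lemma 20 and (4), on all of $\mathcal X$ they are at most
$$(4K^3+K^2)\zeta q\le5K^4\zeta(g+\gamma)=\xi(g+\gamma).$$
This proves (5).

*Induction step.* Since $\xi\le1/K$, inequality (5) gives
$$\frac{g+\gamma/2}{K}\le\frac{3g}K+\Big(\frac12-\frac1K\Big)\gamma\le g'+\frac\gamma2\le\Big(\frac K4+1\Big)(g+\gamma)\le K\Big(g+\frac\gamma2\Big).$$
This is (4) at the next scale.

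*Cost.* We have $r\le K^2q/8$ and $r\le2$. Each $s\in S$ therefore costs at most $2+K^2\log(2T^2)/(\zeta^2\gamma)$. Multiply by $|S|\le(3/\zeta)^{d+1}$ and sum over the dyadic scales. ∎

**Lemma 18** (Certifying the optimum). Let $f_0$ satisfy Assumption 5 with $\rho_0\le\rho$. Let $\tau\in\{0,\rho\}$, put $\bar\tau=\frac{\tau+\rho_0}{1+\tau\rho_0}$, and suppose $\bar\tau+3\xi\le\sigma<1$. On the event of Lemma 17, every $g'\in V_\tau$ satisfies:

1. $g'(x_*)=0$, if $\gamma<\inf_{x\ne x_*}\Gamma_\sigma(x)$;
2. $g'(x_*)\le\gamma^{1/a}$, if $\alpha_\sigma<a<1$ and $\gamma$ is below a positive threshold independent of $T$ and $\xi$.

*Proof.* Let $m=(b_++b_-)/2=(1+\tau\rho_0)/(1-\rho_0^2)\ge1$. Then $(b_+-b_-)/2=m\bar\tau$, so (5) gives
$$|g'/m-g|\le\bar\tau g+\xi(g+\gamma),\qquad g'(0)\le\xi\gamma.$$
The function $h=g-(g'-g'(0))/m$ is linear. On $\{g\ge\gamma\}$ it satisfies $|h|\le(\bar\tau+3\xi)g\le\sigma g$.

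Suppose $g'(0)>0$, and let $x'$ be a zero of $g'$. Then $h(x')=g(x')+g'(0)/m>g(x')$. Lemma 19(1) gives $g(x')\le\Gamma_\sigma(x')\le\gamma$. This proves item 1.

For item 2, choose $a'\in(\alpha_\sigma,a)$ and $\nu>0$ with $(1-\nu)/a'>1/a$. For small $\gamma$, the definition of $\alpha_\sigma$ gives $g(x')^{a'}\le\Gamma_\sigma(x')\le\gamma$. By Proposition 4(1), $g$ is not blunt. With Lemma 19(3), for small $\gamma$,
$$g'(0)\le m\,h(x')\le C\|x'\|\le C'\gamma^{(1-\nu)/a'}\le\gamma^{1/a}.\qquad∎$$

## 5 Technical Lemmas

**Lemma 19** (Duality). Let $g\in\mathcal G$ have the unique zero $0$, let $0<\tau<1$ and $\gamma>0$, and let $x\in\mathcal X\setminus\{0\}$. Call a linear function $h$ *admissible* if $|h|\le\tau g$ on $\{g\ge\gamma\}$.

1. If some admissible $h$ has $h(x)>g(x)$, then $\Gamma_\tau(x)\le\gamma$.
2. If $\Gamma_\tau(x)<\gamma$, then some admissible $h$ has $h(x)>g(x)$.
3. There are $\gamma_0,C>0$, depending only on $\mathcal X$ and $g$, such that for $\gamma\le\gamma_0$ every admissible $h$ satisfies $|h(z)|\le C\|z\|$.

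*Proof.* If $\Gamma_\tau(x)>\gamma$, then $x$ has witnesses with gaps above $\gamma$. Every admissible $h$ then satisfies $h(x)\le\tau\sum_i|c_i|g(z_i)\le g(x)$. This proves item 1.

If $\Gamma_\tau(x)<\gamma$, then by (1) the point $\tau x/g(x)$ lies outside the compact symmetric convex set $P_\gamma$. Strict separation and rescaling give a linear $h$ with $\max_{P_\gamma}|h|\le\tau<h(\tau x/g(x))$. This proves item 2.

For item 3, fix a basis $z_1,\dots,z_d\in\mathcal X$ and put $\gamma_0=\min_ig(z_i)>0$. The inequalities $|h(z_i)|\le g(z_i)$ bound the norm of $h$. ∎

**Lemma 20** (Relative net). Let $q$ be affine and positive on $\mathcal X$, and let $0<\zeta\le1/2$. There is $S\subset\mathcal X$ with $|S|\le(3/\zeta)^{d+1}$ such that every affine $\ell$ satisfies
$$\max_{\mathcal X}\frac\ell q\le\max_S\frac\ell q+2\zeta\max_S\frac{|\ell|}q.$$

*Proof.* Put $\tilde x=(x,1)/q(x)$. The set $\operatorname{absconv}\{\tilde x:x\in\mathcal X\}$ is the unit ball of a norm on $\mathbb R^{d+1}$. Let $S$ index a maximal $\zeta$-separated family of the points $\tilde x$ in this norm. Comparing volumes bounds $|S|$.

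The ratio $\ell/q$ is a linear function of $\tilde x$ with dual norm $M=\max_{\mathcal X}|\ell|/q$. Hence $\max_{\mathcal X}\ell/q\le\max_S\ell/q+\zeta M$. Applying this to $\pm\ell$ gives $M\le2\max_S|\ell|/q$. ∎

**Lemma 21** (Change of measure; Lattimore and Szepesvári, 2020, Theorem 14.2 and Chapter 15). Let $\mathbb P_0,\mathbb P_1$ be the laws of the history of one policy under $f_0,f_1$. Then
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\tfrac12\,\mathbb E_0\sum_{t=1}^T(f_1-f_0)^2(x_t),$$
and every event $E$ satisfies $\mathbb P_0(E^c)+\mathbb P_1(E)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}$.

## 6 Conclusion

Gap-adjusted misspecification makes bad actions unreliable, and bad actions are the source of fast rates in realizable linear bandits. The witness gap measures how much of their usefulness survives. At a blunt regular optimum, the exponent $1/2$ of C. Liu et al. (2023) is the best that any equally robust policy can achieve. At a sharp optimum the exponent is $0$. In between, $\rho$ itself can enter the exponent.

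Several questions remain. Our exponents are upper limits in $T$, and they are undetermined at jumps of $\alpha$. For misspecified instances that are neither sharp nor blunt, the bounds in Theorem 6(a) and (c) need not meet. Finally, Algorithm 1 is not computationally efficient and its regret bound is exponential in $d$. It would be useful to know how much of its instance-optimality can be kept with polynomial dependence on $d$ when $\rho=O(1/\sqrt d)$.

## Appendix A: Proof of Proposition 4

**Item 1.** Let $\alpha_\tau<a<1$. There is $g_0\in(0,1/e)$ such that every action with $0<g(x)<g_0$ has $\tau$-witnesses with gaps at least $g(x)^a$.

Starting from such an $x$, replace every action of gap below $g_0$ by these witnesses, and repeat. After $n$ rounds of replacement we have $x=\sum_ic_iz_i$ with
$$\sum_i|c_i|g(z_i)\le\tau^{-n}g(x),\qquad g(z_i)\ge\min\{g_0,g(x)^{a^n}\}.$$
Hence $\alpha_{\tau^n}\le a^n$, and we may let $a\downarrow\alpha_\tau$.

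Next take $n=\lceil\log\log(1/g(x))/\log(1/a)\rceil$. Then $g(x)^{a^n}\ge1/e$, so every $g(z_i)\ge g_0$. Therefore
$$\|x\|\le\operatorname{diam}(\mathcal X)\,g_0^{-1}\tau^{-n}g(x)\le C\,g(x)\big(\log(1/g(x))\big)^{\log\tau/\log a}.\tag{6}$$
So $g$ is not blunt.

**Item 2.** The inequality is trivial if $\alpha_\tau=1$. Otherwise, (6) gives $k\le\log\tau/\log a$, that is, $a\ge\tau^{1/k}$, for every $a\in(\alpha_\tau,1)$.

On $\mathcal X_k$, the upper limit in item 2 equals $k$, so it remains to show $\alpha_\tau\le\tau^{1/k}$. Given $(s,y)\in\mathcal X_k$ with $y>0$ small, put
$$y'=y^{\tau^{1/k}},\qquad z_\pm=\big(\pm y'\log^k(1/y'),\,y'\big)\in\mathcal X_k.$$
Write $(s,y)=c_+z_++c_-z_-$. Then $c_++c_-=y/y'$. Since $\log^k(1/y')=\tau\log^k(1/y)$, we also have $|c_+-c_-|\le y/(\tau y')$. Thus
$$|c_+|+|c_-|=\max\{|c_++c_-|,\,|c_+-c_-|\}\le\frac{y}{\tau y'}.$$
So $z_\pm$ are $\tau$-witnesses, and $\Gamma_\tau(s,y)\ge y^{\tau^{1/k}}$.

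**Item 3.** If $g$ is sharp, the closure $P$ of $\bigcup_{\gamma>0}P_\gamma$ is a compact symmetric convex set with $0$ in its interior. As $\gamma\downarrow0$, the sets $P_\gamma$ converge to $P$ in Hausdorff distance. Hence $\tau P\subset P_\gamma$ for some $\gamma>0$. By (1), $\Gamma_\tau(x)\ge\gamma$ for all $x$, so $\alpha_\tau=0$.

**Item 4.** The function $D(t)=\max\{\|x\|:x\in\mathcal X,\ g(x)\le t\}$ is semialgebraic and tends to $0$ as $t\downarrow0$. A semialgebraic function of one variable either vanishes for all small $t>0$ or is asymptotic to $ct^b$, with $c\ne0$ and $b$ rational (van den Dries and Miller, 1996). In the first case $0$ is isolated, so $g$ is sharp and (2) holds.

In the second case $b>0$, and $\|x\|\le D(g(x))\le Cg(x)^b$. This gives (2), and it gives sharpness when $b\ge1$. If $b<1$, choose $\nu\in(0,1-b)$. The actions attaining $D(t)$ satisfy $\|x\|/g(x)^{1-\nu}\ge D(t)/t^{1-\nu}\to\infty$, so $g$ is blunt. ∎
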